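# SAMPLE COMPLEXITY OF DATA-DRIVEN CONVEX PROGRAMS WITH DISTRIBUTIONALLY ROBUST CHANCE CONSTRAINTS OVER MANY SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a program with convex Lipschitz data on a compact convex subset of $\mathbb R^n$, subject to a chance constraint of risk level $\alpha$. The constraint must hold under each of $m$ unknown distributions, any of which can be sampled on demand. We ask how many samples are needed to find one deterministic decision of risk at most $\alpha+\delta$, with a tolerance $\epsilon$ in the objective and constraint functions. No continuity of the probability functions is assumed. Up to factors polylogarithmic in $n$, $m$ and the relative tolerance, equal sampling uses $nm(\alpha+\delta)/\delta^2$ samples. Up to such factors, for $\alpha+2\delta\le1/2$ and inverse polynomial tolerance, we prove the lower bound
$$\frac{n+m}{\delta}+\frac{nm\alpha}{\delta^2}.$$
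We attain it for every $m$ when $\alpha$ is below $\delta/n$ by a logarithmic factor or when $\alpha\ge\delta$, and for every $\alpha$ when $m\ge n^5$. The main tool is an averaging principle that turns overfitted decisions into a reliable one. The results concern sample counts, and the general procedure takes exponential time.

**Key words.** Distributionally robust optimization, chance constraints, data-driven, sample complexity, on-demand sampling

**AMS subject classifications.** 90C15, 68Q32

## 1. Introduction.

We study the mathematical program with a distributionally robust chance constraint (MPDRCC)
$$\vartheta^*:=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad \sup_{P\in\mathcal P}P(g(x,\xi)>0)\le\alpha,\tag{1}$$
where $X\subset\mathbb R^n$, $f$ and $g(\cdot,\xi)$ are convex and $\mathcal P=\operatorname{conv}\{P_1,\dots,P_m\}$. The distributions $P_j$, called *sources*, are unknown but can be sampled. They may describe different sites, populations or simulation models. Since $\xi$ may contain the index $j$, programs with $m$ individual chance constraints are included.

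We call $x\in X$ an *$(\epsilon,\delta)$-solution* if
$$f(x)\le\vartheta^*+\epsilon,\qquad \max_jP_j(g(x,\xi)>\epsilon)\le\alpha+\delta.\tag{2}$$
Our question is how many samples it takes to find one.

For one source, the scenario approach [6], sample approximation [17] and sampling-and-discarding [7] use about $n(\alpha+\delta)/\delta^2$ samples. Balls around one source are treated in [9]. For several chance constraints, Schildbach, Fagiano and Morari [20] replace $n$ by a structural rank for each constraint. Without such structure, these methods use about $nm(\alpha+\delta)/\delta^2$ samples in total.

Learning theory suggests that the product $nm$ might be avoidable. Collaborative learning [5] and multi-distribution learning [12, 19, 23] achieve sample sizes additive in $m$ and the complexity of the hypothesis class. See [13] for limitations under label noise. For indicator losses, however, these methods return a majority vote or a random hypothesis, while (1) asks for one point of $X$. Rounding a random decision to a centerpoint can multiply its risk by $n+1$, which cancels the saving. The cost of returning a single hypothesis was raised in [1]. Zhang et al. [23] construct a finite class for which the product is necessary, and derandomization is studied in [16]. These results do not settle the convex case.

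Our starting point is the work of Sun, Zhang and Chen [21]. They remove a continuity assumption from the convergence analysis of [11]. They also replace the conservative difference-of-convex (DC) approximation of [14] by the outer one, $\Psi(t,\epsilon)=\min\{1,t_+/\epsilon\}$. Criterion (2) is essentially this approximation, because
$$\mathbb 1_{\{t>\epsilon\}}\le\Psi(t,\epsilon),\qquad \Psi(t,\epsilon/\delta)\le\delta+\mathbb 1_{\{t>\epsilon\}}.$$
Their data-driven theory assumes that the whole ambiguity set is approximated, uniformly over decisions. We investigate when (1) can be solved with much less data than an approximation of every source requires. The answer is governed by
$$\mathcal N:=\frac{n+m}{\delta}+\frac{nm\alpha}{\delta^2}.\tag{3}$$
For Lipschitz data on a compact set, and up to logarithmic factors, the contributions are the following.

- (i) For $\alpha+2\delta\le1/2$ and inverse polynomial $\epsilon$, every procedure needs $\mathcal N$ samples. Hence equal sampling is optimal when $\alpha\ge\delta$.
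- (ii) When $\alpha$ is below $\delta/n$ by a logarithmic factor, $(n+m)/\delta$ samples suffice. For $m\ge n$, part (i) shows that this is the threshold for an additive bound.
- (iii) For every $\alpha$, $\mathcal N+n^5/\delta$ samples suffice. Thus, with many sources, the optimal cost per source is $1/\delta+n\alpha/\delta^2$. This fails if $X$ is not convex.

Part (iii) is the main new argument. For intermediate $\alpha$ and few sources, our bounds do not match.

Section 2 gives an example, the main theorem and preliminaries. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bound.

We write $[m]=\{1,\dots,m\}$ and $|\cdot|$ for the Euclidean norm or the cardinality. The letters $c,c_1$ denote positive absolute constants. The notation $\tilde O$ hides factors polylogarithmic in $n$, $m$, the parameter $\kappa$ below, and the inverse failure probability $1/\beta$.

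## 2. A motivating example and preliminaries.

**2.1. A motivating example.** Decisions that overfit different sources can have a good average.

EXAMPLE 2.1. Let $x=(t,y)\in[-1,1]\times[0,1]^d$ with $\sum_iy_i\le d/2$. A sample from the first source is the constraint $y_i\ge t$, with $i$ uniform in $[d]$. A sample from the second is $y_i\ge-t$.

Take at most $d/2$ samples from each, and let $y^j$ be the indicator of the indices seen from source $j$. Both $(1,y^1)$ and $(-1,y^2)$ satisfy all sampled constraints, and each has risk at least $1/2$ under one source. Their midpoint has risk zero under both.

Lemma 4.3 shows that cancellation of this kind is unavoidable among sufficiently many suitably chosen decisions.

**2.2. The sampling model and the main theorem.** Throughout, $\alpha\ge0$, $\epsilon>0$ and $\delta,\beta\in(0,1)$.

ASSUMPTION 2.2. *The set $X$ is convex, compact and contained in a ball of radius $R$. The functions $f$ and $g(\cdot,\xi)$ are convex and $K$-Lipschitz on $\mathbb R^n$, and $g(x,\cdot)$ is measurable. Problem (1) is feasible, and $KR/\epsilon\le\kappa$, where $\kappa\ge1$.*

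By Fatou's lemma the constraint function in (1) is lower semicontinuous, so the minimum is attained.

A *procedure* knows everything except the sources. It requests independent samples one at a time, choosing each source in light of earlier observations. Let $N^*=N^*(n,m,\alpha,\delta,\kappa)$ be the least $N$ such that, for every $(X,f,g,\epsilon)$, some procedure uses at most $N$ samples and returns an $(\epsilon,\delta)$-solution with probability at least $3/4$ whenever Assumption 2.2 holds. Put
$$T:=\lceil3n\log(3n\kappa)\rceil.$$

THEOREM 2.3. *If $\alpha+2\delta\le1/2$ and $\kappa\ge30n^2m^2$, then*
$$N^*\ge c\,\mathcal N/\log^7(2nm).$$
*Conversely, under Assumption 2.2, $\tilde O(\mathcal N+n^5/\delta)$ samples give an $(\epsilon,\delta)$-solution with probability at least $1-\beta$. Moreover, $\tilde O(\mathcal N)$ samples suffice in each of the following cases:*

*(a) $\alpha\le\delta/(16T)$;*

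*(b) $\alpha\ge\delta$;*

*(c) $m\ge n\min\{n,\delta/\alpha\}^4$, and in particular $m\ge n^5$.*

*Remark* 2.4. Suppose a known point $x^\circ\in X$ satisfies $g(x^\circ,\xi)\le-\sigma<0$ for all $\xi$. If $x$ satisfies (2), then $(\sigma x+\epsilon x^\circ)/(\sigma+\epsilon)$ satisfies the original constraint at level $\alpha+\delta$, at an extra cost of at most $2KR\epsilon/\sigma$. The tolerance in $g$ can therefore be removed at a polylogarithmic price.

**2.3. Reduction to feasibility.** Say that $z\in\mathbb R^n$ *violates* $\xi$ if $g(z,\xi)>\epsilon/2$. For a finite set $Y'$, let $u_j(Y')$ be the $P_j$-probability that some point of $Y'$ violates $\xi$. For a sample $S$ from $P_j$, let $S(Y')$ be the corresponding frequency. By convexity, for $z\in\operatorname{conv}Y'$,
$$S(z)\le S(Y'),\qquad u_j(z)\le u_j(Y')\le\sum_{y\in Y'}u_j(y).\tag{4}$$

The comparison of $S(Y')$ with a threshold $\theta$ is *correct* if
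$$S(Y')\le\theta\ \Rightarrow\ u_j(Y')<2\theta,\qquad S(Y')>\theta\ \Rightarrow\ u_j(Y')>\theta/2.$$
If $Y'$ is independent of $S$, Chernoff's bounds give
$$\Pr(\text{the comparison is incorrect})\le e^{-|S|\theta/6}.\tag{5}$$

Let $X'\subset X$ be nonempty, convex and compact. Let $X''$ be the set of points within distance $\epsilon/(2K)$ of $X'$. A procedure *decides* $X'$ if it returns $z\in X''$ with $\max_ju_j(z)\le\alpha+\delta$, or if it returns "none" and $X'$ contains no feasible point of (1).

LEMMA 2.5. *An $(\epsilon,\delta)$-solution can be obtained by deciding $O(\log(2\kappa))$ such sets.*

*Proof.* Consider $X_i=\{x\in X:f(x)\le\min_Xf+i\epsilon\}$ for $0\le i\le\lceil2\kappa\rceil$. The last set is $X$, so it yields a point. Bisection finds $i$ such that $X_i$ yields a point $z$, and either $i=0$ or $X_{i-1}$ yields "none". The projection of $z$ onto $X_i$ satisfies (2). ∎

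Let $Y$ be the set of points of $X''$ in the lattice $\frac{\epsilon}{2K\sqrt n}\mathbb Z^n$. Let $\mathcal Z\supset Y$ be the set of averages of at most $n$ points of $Y$, with repetition allowed. Each coordinate takes at most $7\kappa\sqrt n$ values on $Y$, all in an arithmetic progression of that length. Hence
$$|\mathcal Z|\le n(7\kappa n^{3/2})^n\le e^T.\tag{6}$$
If $X'$ contains a feasible point, rounding it gives a point $y^*\in Y$ with $\max_ju_j(y^*)\le\alpha$.

Equal sampling takes one sample $S_j$ from each source and returns any $y\in Y$ with $\max_jS_j(y)\le\alpha+\delta/2$, or "none" if there is no such point. By Bernstein's inequality and a union bound, as in [17], it decides $X'$ with probability $1-\beta$ from
$$\tilde O\big(nm(\alpha+\delta)/\delta^2\big)\ \text{samples}.\tag{7}$$

## 3. A cutting plane method for small risk levels.

This section combines known ideas: randomized cutting planes [18], the use of mistake bounds across sources [2], and reuse of a test sample until it first affects the computation [8].

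**Algorithm 1.** Draw a test sample $C_j$ of size $N_0$ from each source, and set $Z=X''$. Repeat the following $T$ times, then return "none".

1. If $Z$ has volume zero, return "none". Otherwise let $z$ be its centroid.
2. If $C_j(z)\le\delta/2$ for all $j$, return $z$. Otherwise take the smallest $j$ for which this fails.
3. Draw $N_0$ new samples from $P_j$, and let $\xi$ be the first that $z$ violates. If there is none, return "none".
4. Replace $Z$ by $Z\cap\{g(\cdot,\xi)\le\epsilon/2\}$, and replace $C_j$ by a fresh sample.

THEOREM 3.1. *Under Assumption 2.2, if $\alpha\le\delta/(16T)$, then $X'$ can be decided with probability at least $1-\beta$ from $\tilde O((n+m)/\delta)$ samples.*

*Proof.* Make $q=\lceil\log_2(2/\beta)\rceil$ independent runs with $N_0=\lceil12\delta^{-1}\log(8mT^2q/\beta)\rceil$, and return the first point found. This uses at most $q(m+2T)N_0$ samples.

Fix one of the at most $mT$ test samples that a run could consult. Consider the modified run in which this sample always answers "at most $\delta/2$". Its queries are independent of the sample. They agree with the true queries up to and including the iteration in which the sample is discarded. By (5), a run makes an incorrect comparison with probability at most $\beta/(8q)$. Otherwise any returned point has $\max_ju_j(z)<\delta$.

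Suppose $x^*\in X'$ is feasible. A correct comparison that leads to Step 3 gives $u_j(z)>\delta/4$. Given this inequality, Step 3 finds no violated sample with probability at most $e^{-N_0\delta/4}$. It selects a sample with $g(x^*,\xi)>0$ with probability at most $4\alpha/\delta$. So, with probability at least $1/2$, all comparisons in a run are correct and neither event ever occurs.

In that case $Z$ always contains the ball of radius $\epsilon/(2K)$ about $x^*$. Each cut excludes the centroid, so it multiplies the volume by at most $1-1/e$ by Grünbaum's theorem [10]. Since $(1-1/e)^T(1+2\kappa)^n<1$, the run returns a point. The total failure probability is at most $\beta/8+2^{-q}<\beta$. ∎

## 4. An averaging method for general risk levels.

When $\alpha\gg\delta/n$, some cut is likely to remove the optimal solution. We then work with decisions that fit the data, even though they may overfit a few sources.

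**4.1. The algorithm.** Fix an integer $1\le r\le n$ and set
$$L=\lceil\log_2(m+1)\rceil,\quad s=\frac{\delta}{160L},\quad p=2^{-16},\quad \bar t=\Big\lceil\frac{4T}{p}+8\log\frac6\beta\Big\rceil,$$
$$k=\frac{2T}{r}+\log\frac{24mr\bar t}{\beta},\quad N_0=\Big\lceil\frac{6k}{s}\Big\rceil,\quad M=\Big\lceil\frac{6r}{s}\Big(T+\log\frac{12m}{\beta}\Big)\Big\rceil.$$
To *audit* source $j$ means to draw a sample $H_j$ of size $M$ from it and add $j$ to a set $\Lambda$. We say that $H_j$ *rejects* $y$ if $H_j(y)>s/r$.

**Algorithm 2.** Draw three samples $A_j,B_j,C_j$ of size $N_0$ from each source, and set $\Lambda=\emptyset$. Repeat the following round $\bar t$ times, then return "none".

1. The *pool* consists of all $y\in Y$ such that
$$A_j(y)\le s\ \ (j\in[m]),\qquad H_j(y)\le s/r\ \ (j\in\Lambda),\qquad B_j(y)\le16s\ \ (j\notin\Lambda).$$
If it is empty, return "none". Otherwise draw $y_1,\dots,y_r$ independently and uniformly from it, and set $I=[r]$.
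2. Draw $l$ *flags* $j\notin\Lambda$ if $C_j(y_l)>4s$. Audit every flagged source. Delete $l$ from $I$ if $H_j$ rejects $y_l$ for some $j$ flagged by a draw other than $l$.
3. While some $j\notin\Lambda$ has $C_j(\{y_l:l\in I\})>20Ls$, audit the smallest such $j$ and delete from $I$ all draws rejected by $H_j$.
4. For nonempty $I'\subset I$, let $z_{I'}$ be the average of $(y_l)_{l\in I'}$. If some such average has $H_j(z_{I'})\le80s$ for all $j\in\Lambda$, return the first one in a fixed order.

The algorithm also returns "none" if the number of audits is about to exceed $\bar tr^2$.

THEOREM 4.1. *Under Assumption 2.2, if $1\le r\le n$ and $\alpha\le\delta/(320Lr)$, then Algorithm 2 decides $X'$ with probability at least $1-\beta$. It uses at most*
$$3mN_0+\bar tr^2M=\tilde O\Big(\frac{nm}{r\delta}+\frac{n^2r^3}{\delta}\Big)\ \text{samples}.$$

The three small samples have separate roles. The samples $A_j$ limit the number of sources that a draw can overfit, and the samples $C_j$ detect those sources. The samples $B_j$ force one of the averages to be good.

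**4.2. An ideal run.** For the analysis, draw every $H_j$ in advance. Also draw independent uniformly random orderings $\pi_{t,l}$ of $Y$. Draw $l$ of round $t$ is the first element of the pool in the order $\pi_{t,l}$. We repeatedly use an elementary fact: if the first element of a set belongs to a subset, it is also the first element of that subset.

The *ideal run* has no limit on audits, and for $j\notin\Lambda$ it replaces the condition $B_j(y)\le16s$ by
$$u_j(y)\le8s\quad\text{or}\quad B_j(y)\le16s.\tag{8}$$
For $J\subset[m]$, the *$J$-run* is the ideal run with (8) replaced by $u_j(y)\le8s$ for $j\in J\setminus\Lambda$. It does not depend on $(B_j)_{j\in J}$.

LEMMA 4.2. *Under the assumptions of Theorem 4.1, the following hold with probability at least $1-\beta/2$.*

*(a) All comparisons of $H_j(z)$, $z\in\mathcal Z$, with $s/r$ and with $80s$ are correct.*

*(b) Every $y\in Y$ with $\max_jA_j(y)\le s$ has $u_j(y)\ge2s$ for fewer than $r$ sources. If $y^*$ exists, then $\max_jA_j(y^*)\le s$.*

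*(c) All comparisons involving the samples $C_j$ in the ideal run are correct.*

*(d) Let $j$ be unaudited at the start of a round of the ideal run. Every draw of that round has $B_j(y_l)\le16s$, and the set $Y'$ of draws with $u_j(y_l)\le2s/r$ has $B_j(Y')\le4s$.*

*Proof.* By (5) and (6), part (a) fails with probability at most $2me^{T-Ms/(6r)}\le\beta/6$. The sources are sampled independently and $\alpha\le s/2$, so part (b) fails with probability at most $e^Tm^re^{-kr}+me^{-k}\le\beta/12$.

For (c), fix $j$ and modify the ideal run so that $j$ is never flagged or audited. This run is independent of $C_j$. It agrees with the ideal run until $j$ is audited, after which $C_j$ is not used. Each round involves at most $2r$ distinct comparisons of nonempty sets with $C_j$. Thus (c) fails with probability at most $2mr\bar te^{-k}\le\beta/12$.

Part (c) implies the following locality property.

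> **(L)** If no source in $J$ has been audited at the start of round $t$ of the ideal run, then the $J$-run reaches round $t$ with the same set $\Lambda$.

Indeed, no earlier draw flagged a source in $J$, so every earlier draw has $u_j<8s$ for all $j\in J$. By induction, it belongs to the pool of the $J$-run, which is a subset of the ideal pool. The two runs therefore make the same draws in all earlier rounds.

For (d), the $\{j\}$-run is independent of $B_j$. Each of its draws has $u_j\le8s$. In each round, its set of draws with $u_j\le2s/r$ has risk at most $2s$. By (5), the two inequalities in (d) hold in all rounds of all the $\{j\}$-runs, except with probability $2mr\bar te^{-k}\le\beta/12$.

By (L), an ideal draw with $u_j\le8s$ equals the corresponding draw of the $\{j\}$-run. Every other ideal draw has $B_j\le16s$ by (8). This proves (d). ∎

Let $\mathcal E$ be the event of Lemma 4.2. On $\mathcal E$, each draw flags fewer than $r$ sources, by (b) and (c).

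Consider a source $j$ audited in Step 3. The current draws have joint risk above $10Ls$, and each has risk below $8s$. Those not rejected by $H_j$ contribute less than $2s$ in total. Hence this audit deletes more than $L$ draws. Step 3 therefore makes at most $r/L$ audits, and a round makes at most $r^2$.

By (d), every ideal draw belongs to the actual pool, which is a subset of the ideal pool. So **on $\mathcal E$, Algorithm 2 coincides with the ideal run.**

**4.3. The averaging principle.** Overfitting one sample $B_j$ has probability at most $e^{-k}$ for a fixed point. A union bound over $\mathcal Z$ costs $e^T$, which is too much for one source. The next proof pays this cost once for a whole chain of averages.

LEMMA 4.3. *With probability at least $1-\beta/12$, the following implication holds: if $\mathcal E$ occurs and a round of the ideal run reaches Step 4 with $|I|\ge r/2$, then that round returns a point.*

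*Proof.* Suppose the implication fails in round $t$, and put $h=|I|$ and $I_1=I$. We construct sources $j_1,\dots,j_h$ and an ordering $l_1,\dots,l_h$ of $I$.

Given $I_i\ne\emptyset$, the failure of Step 4 and Lemma 4.2(a) give $j_i\in\Lambda$ with $u_{j_i}(z_{I_i})>40s$. By (4), $H_{j_i}$ rejects some draw $l_i\in I_i$. This draw came from the pool and survived Steps 2 and 3. Hence $j_i$ was flagged in the present round, and only by draw $l_i$. Step 2 then gives
$$u_{j_i}(y_l)<2s/r\qquad(l\in I\setminus\{l_i\}).\tag{9}$$
Set $I_{i+1}=I_i\setminus\{l_i\}$ and continue. The sources $j_i$ are distinct, and all were unaudited at the start of the round. By (4), (9) and Lemma 4.2(d),
$$u_{j_i}(z_{I_i})>40s,\qquad B_{j_i}(z_{I_i})\le16s+4s=20s\qquad(i\in[h]).\tag{10}$$

We bound the probability of (10) by a union bound. Fix $t$, $h$, distinct $j_1,\dots,j_h$, distinct $l_1,\dots,l_h$, and a point $z\in\mathcal Z$. Put $J=\{j_1,\dots,j_h\}$. Let $\mathcal F_i$ be generated by all orderings and all samples other than $B_{j_{i+1}},\dots,B_{j_h}$.

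Take the set $\Lambda$ of the $J$-run at the start of round $t$. It is $\mathcal F_0$-measurable. Form the ideal pool with this $\Lambda$, but replace (8) by $u_j(y)\le8s$ for $j\in\{j_{i+1},\dots,j_h\}$. Let $\tilde y_i$ be the first element of the resulting set in the order $\pi_{t,l_i}$. If the set is empty, or the $J$-run has already stopped, use a fixed point of $Y$.

Then $\tilde y_i$ is $\mathcal F_i$-measurable. Consequently
$$\tilde z_i:=\frac{hz-\tilde y_1-\dots-\tilde y_{i-1}}{h-i+1}$$
is $\mathcal F_{i-1}$-measurable. The event
$$F_i=\{u_{j_i}(\tilde z_i)>40s,\ \ B_{j_i}(\tilde z_i)\le20s\}$$
belongs to $\mathcal F_i$, and (5) gives $\Pr(F_i\mid\mathcal F_{i-1})\le e^{-k}$. Therefore $\Pr(F_1\cap\dots\cap F_h)\le e^{-kh}$.

Now take the indices constructed in the first part of the proof, and $z=z_I$. By (L), the $J$-run has the same $\Lambda$ as the ideal run. The set defining $\tilde y_i$ is thus a subset of the ideal pool, and by (9) it contains $y_{l_i}$. So $\tilde y_i=y_{l_i}$ and $\tilde z_i=z_{I_i}$ for all $i$. By (10), every $F_i$ occurs.

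Summing over all choices bounds the probability of failure by
$$\bar t\sum_{r/2\le h\le r}(mr)^he^{T-kh}\le\bar t\sum_{h\ge1}\Big(\frac{\beta}{24\bar t}\Big)^h\le\frac\beta{12}.\qquad∎$$

The idea is related to the submodularity of the entropy of independent sums [15]: a sum with few possible values cannot carry much information about each of many independent summands.

**4.4. Progress of the algorithm.** It remains to show that some round keeps half of its draws.

*Proof of Theorem 4.1.* On $\mathcal E$, a returned point $z$ lies in $\operatorname{conv}Y\subset X''$. For $j\in\Lambda$ it has $u_j(z)<160s\le\delta$. For $j\notin\Lambda$, the termination of Step 3 gives $u_j(z)<40Ls\le\delta$. We must show that a point is returned when $y^*$ exists.

Consider a round of the ideal run with pool $W$. Let $W_j$ be the part of $W$ rejected by $H_j$. Call a subset of $W$ *small* if it has at most $p|W|$ elements. Let $U_l$ be the union of the sets $W_j$ over the sources flagged by draws other than $l$. Call the round *irregular* if one of the following holds.

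1. For more than $r/4$ indices $l$, the set $U_l$ is small and contains $y_l$.
2. Some union of at most $r/L$ sets $W_j$ is small and contains more than $r/4$ draws.

Condition on all samples and all earlier orderings. The draws are then independent and uniform on $W$, and $U_l$ is independent of $y_l$. By Markov's inequality, the first event has probability at most $4p$. The second has probability at most
$$(m+1)^{r/L}\,2^rp^{r/4}\le2^{-2r}\le1/4.$$
Each round is therefore irregular with conditional probability at most $1/2$. Count rounds after termination as regular. By the Azuma–Hoeffding inequality, at least $\bar t/4>T/p$ rounds are regular, except with probability $e^{-\bar t/8}\le\beta/6$.

On $\mathcal E$ the ideal pools decrease, since a point not rejected by $H_j$ satisfies (8). Each audit of $j$ removes $W_j$. All pools contain $y^*$, because $\alpha\le s/(2r)$. By (6), at most $T/p$ rounds remove more than a fraction $p$ of the pool.

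If no point were returned, some regular round would remove only a small set. In that round every $U_l$ is small, so Step 2 deletes at most $r/4$ draws. The sets $W_j$ of the at most $r/L$ sources audited in Step 3 also have a small union, so Step 3 deletes at most $r/4$ draws. Thus $|I|\ge r/2$, and Lemma 4.3 gives a contradiction.

The total failure probability is at most $\beta/2+\beta/12+\beta/6<\beta$. The sample count follows from the limit on audits. ∎

## 5. Lower bounds.

In this section $\alpha+2\delta\le1/2$ and $\epsilon=1/(30nm^2)$. All instances have $K,R\le\sqrt n$, so $KR/\epsilon\le30n^2m^2$. In all of them $x=0$ is feasible. Set
$$w=\lceil2\log_2(nm)\rceil+10,\quad\lambda=-\log(1-\alpha),\quad\lambda'=-\log(1-\alpha-2\delta),\quad\tau=\lambda'-\lambda\le4\delta.$$

**5.1. Sources that are hard to distinguish.** We use moment matching, as in support size estimation [22]. Its use to show that testing can be nearly as costly as learning appears in [4].

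Divide $D=dw^2\le n$ indices into $d$ groups of size $w^2$. A *transversal* contains one index from each group. For $V\in\mathbb R^D_+$, let $Q_V$ be the law of independent Poisson counts with means $(\lambda+\tau V_i)/d$. An observation *hits* a set of indices if one of the corresponding counts is positive.

LEMMA 5.1. *There are two laws for $V$, called good and bad, and an integer $N_1$ with $N_1+1\ge d(\alpha+\delta)/(16\delta^2w^4)$, such that the following hold.*

*(a) Under the bad law, every transversal has $Q_V$-probability at least $\alpha+2\delta$ of being hit.*

*(b) Under the good law, with probability at least $15/16$, some transversal has $Q_V$-probability $\alpha$ of being hit.*

*(c) The two mixture laws of $N_1$ observations from $Q_V$ are within total variation distance $1/16$.*

*Proof.* Let the $V_i$ be independent copies of $(b-w)^2$, where $b$ is binomial with parameters $(2w,1/2)$. Condition on $b-w$ being even for the good law, and odd for the bad law.

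Under the bad law $V_i\ge1$, which gives (a). Under the good law,
$$\Pr(V_i=0)=2\binom{2w}{w}4^{-w}\ge w^{-1/2}.$$
So every group contains a zero, except with probability $ne^{-w}\le1/16$. This gives (b).

We have $\sum_b(-1)^b\binom{2w}{b}q(b)=0$ for every polynomial $q$ of degree below $2w$. Hence the two laws of $V_i$ have equal moments of orders below $w$.

Take $N_1=\lfloor d\lambda'/(\tau^2w^4)\rfloor$. We may assume $N_1\ge1$. The total counts are sufficient statistics. They are Poisson with means $a+t_i$, where $a=N_1\lambda'/d$ and $t_i=N_1\tau(V_i-1)/d$. Since $V_i\le w^2$, we have $t_i^2\le a$.

The density $\ell_t$ of $\mathrm{Poi}(a+t)$ with respect to $\mathrm{Poi}(a)$ satisfies $\mathbb E\,\ell_t\ell_{t'}=e^{tt'/a}$. If $\nu$ is the difference of the two laws of $t_i$, then
$$\mathbb E\Big(\int\ell_t\,d\nu(t)\Big)^2=\sum_{q\ge w}\frac{(\int t^q\,d\nu)^2}{a^q\,q!}\le\frac8{w!}.$$
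The total variation distance over all coordinates is at most $n\sqrt{2/w!}\le1/16$. ∎

LEMMA 5.2. *Consider a random null instance whose sources are chosen independently. For each $j$ in a set $G$, consider an alternative that changes only source $j$, and changes the joint law of its first $N_1$ samples by at most $1/16$ in total variation. Suppose that a procedure's output has a certain property with probability at most $1/4$ under the null, and at least $11/16$ under each alternative. Then its sample budget is at least $\frac38|G|(N_1+1)$.*

*Proof.* Consider the event that the output has the property or source $j$ is sampled more than $N_1$ times. It depends on that source only through its first $N_1$ samples. Its null probability is therefore at least $10/16$. So, under the null, each source in $G$ is sampled more than $N_1$ times with probability at least $3/8$. Sum over $G$. ∎

**5.2. The lower bound.** We will hide one good source among many bad ones. The difficulty is to fit all their test problems into a convex set of dimension $n$.

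THEOREM 5.3. *If $\alpha+2\delta\le1/2$ and $\kappa\ge30n^2m^2$, then*
$$N^*\ge\frac{c}{\delta^2}\max\Big\{m(\alpha+\delta),\ \frac{n(\alpha+\delta)}{w^6},\ \frac{nm\alpha}{w^7}\Big\}.$$

*Proof. The first term.* Take $X=[0,1]$, $f(x)=-x$ and $g(x,\xi)=\xi x$. Under the null, all sources are Bernoulli with mean $\alpha$. Under alternative $j$, source $j$ has mean $\alpha+2\delta$. An $(\epsilon,\delta)$-solution exceeds $1/2$ under the null and is at most $\epsilon$ under an alternative. By Pinsker's inequality, Lemma 5.2 applies with $N_1=\lfloor(\alpha+\delta)/(1024\delta^2)\rfloor$.

*The second term.* If $n<w^2$, the first term suffices. Otherwise take $d=\lfloor n/w^2\rfloor$. Let $X$ be the convex hull of $0$ and the indicator vectors of the transversals, and let $f(x)=-\sum_ix_i/d$. One source is $Q_V$ and the others always produce zero counts. Let $g(x,\xi)$ be the maximum of $0$ and the coordinates $x_i$ hit by $\xi$.

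On the event in Lemma 5.1(b), $\vartheta^*=-1$. On the other hand, if $f(x)\le-1/2$, every group has a coordinate of size at least $1/(2w^2)>\epsilon$. Under the bad law, such an $x$ fails (2). Apply Lemma 5.2 to the property $f(x)\le-1/2$.

*The third term.* We may assume $m\ge2$ and $\alpha>0$. Put
$$\rho=\lceil\lambda'/\lambda\rceil\le5(\alpha+\delta)/\alpha,\qquad d=\lfloor n/(c_1\rho w^3)\rfloor,$$
where $c_1$ is sufficiently large. If $d=0$, the first term suffices. Otherwise we use two auxiliary objects.

First, take $w$ rows of $4\rho$ *buckets*. For each $j\in[m-1]$, let $\Gamma_j$ contain one bucket from each row. We can choose these sets so that
$$\text{any set of at most }\rho w\text{ buckets contains }\Gamma_j\text{ for fewer than }4\rho\text{ indices }j.\tag{11}$$
Indeed, choose them independently and uniformly. By the arithmetic–geometric mean inequality, a fixed set of at most $\rho w$ buckets contains $\Gamma_j$ with probability at most $4^{-w}$. Thus (11) fails with probability at most $2^{4\rho w}m^{4\rho}4^{-4\rho w}<1$.

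Second, by the restricted isometry theorem [3], there is a matrix $\Phi$ with $(m-1)D$ columns and $O(\rho Dw)$ rows such that
$$|v|/2\le|\Phi v|\le2|v|\quad\text{whenever }v\text{ has at most }4\rho D\text{ nonzero entries}.\tag{12}$$
Index its columns by pairs $(j,i)$.

For each $j\in[m-1]$ and each transversal $S$, define the *generator*
$$x^{j,S}=\big(\mathbb 1_{\Gamma_j},\ \Phi\mathbb 1_{\{j\}\times S}\big).$$
For large $c_1$, these vectors have dimension at most $n$ and norm at most $\sqrt n$. Let $X$ be their convex hull together with $0$. Let $X_{j,i}$ be the same hull with the generators $x^{j,S}$, $i\in S$, omitted. Put $f(x)=-\frac1w\sum_bx_b$, where $b$ ranges over the buckets.

An observation records its source. For $j<m$, it consists of counts from $Q_{V^j}$, and
$$g(x,\xi)=\max\big(\{0\}\cup\{\operatorname{dist}(x,X_{j,i}):i\text{ is hit}\}\big).$$
Source $m$ produces independent Poisson counts of mean $\lambda/w$ on the buckets, and
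$$g(x,\xi)=\max\big(\{0\}\cup\{x_b:b\text{ is hit}\}\big).$$
These functions are convex and $1$-Lipschitz. Under the null, the $V^j$ are independent and bad. Under alternative $j$, only $V^j$ is good.

The generator $x^{j,S}$ has risk $\alpha$ under source $m$ and risk zero under every source other than $j$ and $m$. Hence, under alternative $j$, $\vartheta^*=-1$ with probability at least $15/16$.

We claim that, under the null, no $x\in X$ with $f(x)\le-1/2$ satisfies (2). Suppose one does, and let $U=\{b:x_b>\epsilon\}$. The constraint for source $m$ gives $1-e^{-\lambda|U|/w}\le\alpha+\delta$, so $|U|\le\rho w$. By (11), the set $\Sigma=\{j:\Gamma_j\subset U\}$ has fewer than $4\rho$ elements.

Represent $x$ as a convex combination of $0$ and the generators. Let $v$ be the corresponding combination of the vectors $\mathbb 1_{\{j\}\times S}$. The generators have total weight $-f(x)\ge1/2$. So there are an index $j$ and a transversal $S$ with
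$$v_{j,i}\ge1/(2mw^2)\qquad(i\in S).\tag{13}$$

Suppose that, for some $i\in S$, a point $x'\in X_{j,i}$ has $|x-x'|\le\epsilon$. Represent it in the same way by a vector $v'$ with $v'_{j,i}=0$. For $j'\notin\Sigma$, some $b\in\Gamma_{j'}$ has $x_b\le\epsilon$ and $x'_b\le2\epsilon$. The generators with index $j'$ therefore have total weights at most $\epsilon$ and $2\epsilon$ in the two representations.

It follows that the part of $v-v'$ indexed outside $\Sigma$ has $\ell_1$ norm at most $3md\epsilon$. The columns of $\Phi$ have norm at most $2$, so (12) bounds the Euclidean norm of the remaining part by $2(\epsilon+6md\epsilon)$. Every entry of $v-v'$ thus has absolute value at most $14md\epsilon<1/(2mw^2)$. This contradicts (13).

Hence $\operatorname{dist}(x,X_{j,i})>\epsilon$ for all $i\in S$. Lemma 5.1(a) gives $P_j(g(x,\xi)>\epsilon)\ge\alpha+2\delta$, which proves the claim. Lemmas 5.1 and 5.2 now yield
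$$N^*\ge\frac38(m-1)\frac{d(\alpha+\delta)}{16\delta^2w^4}\ge\frac{c\,nm\alpha}{\delta^2w^7}.\qquad∎$$

*Proof of Theorem 2.3.* The lower bound follows from Theorem 5.3. For the upper bounds, use Lemma 2.5 and divide $\beta$ among its calls. Case (a) follows from Theorem 3.1.

If $\alpha>\delta/(320L)$, then (7) is $\tilde O(\mathcal N)$. This covers (b). Otherwise apply Theorem 4.1 with $r=\min\{n,\lfloor\delta/(320L\alpha)\rfloor\}$, taking $r=n$ if $\alpha=0$. The term $nm/(r\delta)$ is $\tilde O(\mathcal N)$. The term $n^2r^3/\delta$ is at most $n^5/\delta$, and it is at most $nm/(r\delta)$ when $m\ge nr^4$. This gives the general bound and (c). ∎

*Remark* 5.4. The savings require both adaptivity and convexity, even for $\alpha=0$.

If the number of samples from each source is fixed in advance, the hard source in the second construction can be placed at any index. The total must then be at least $c\,nm(\alpha+\delta)/(\delta^2w^6)$.

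The same bound holds for adaptive procedures if $X$ may be nonconvex and $n\ge2w^2$. Take $d=\lfloor n/(2w^2)\rfloor$. Let $X$ consist of $0$ and the vectors $(\mathbb 1_S,e_j)$, where $e_j\in\{0,1\}^w$ is the binary code of $j\in[m]$, and keep $f=-\sum_{i\le D}x_i/d$. A hit of $i$ from source $j$ requires $x_i$ to be at most the Hamming distance between the code part and $e_j$. This is an affine constraint. Lemmas 5.1 and 5.2 then apply with $G=[m]$.

## 6. Conclusion.

For convex Lipschitz MPDRCCs over $m$ sampled sources, the two parts of the single-source sample size $n/\delta+n\alpha/\delta^2$ behave differently. In the regimes of Theorem 2.3, and up to logarithmic factors, the first part is shared, at a cost of $1/\delta$ per source. The second must be paid for every source. No continuity of the probability functions is needed.

Three questions remain open. The first is the optimal sample size for intermediate $\alpha$ when $m<n\min\{n,\delta/\alpha\}^4$. The second is whether the same bounds hold with $\epsilon=0$ and no Slater point. The third is how far the running time of Algorithm 2, which searches a grid, can be reduced.
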